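# THE APPROXIMABILITY OF WEIGHTED MULTIDIMENSIONAL SCALING IN MINKOWSKI SPACES

Claude

*Autonomous unpublished manuscript*

For every norm on a finite dimensional space we determine the fraction of the optimal fit that a polynomial time algorithm can guarantee in weighted least squares scaling. It is $(\gamma/b)^2$, where $b$ is the Banach–Mazur distance to Euclidean space and $\gamma$ is a ratio of Gaussian moments. We also treat unrestricted dimensionality, for norms that ignore the signs of the coordinates. Unless such a norm is equivalent to a Euclidean norm or contains the dominance metric, it is NP-hard to tell an almost perfect fit from almost no fit at all. Among the power metrics only the exponents $2$ and $\infty$ escape. The hardness results use the recently announced Unique Games theorem, and their instances have missing data.

## 1: INTRODUCTION

A metric multidimensional scaling (MDS) problem on $n$ objects is given by nonnegative rational dissimilarities $\delta_{ij}$ and weights $w_{ij}$, for $i<j$. A zero weight means that the observation is missing. We call the data *binary* if all weights and all dissimilarities are zero or one.

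Let $\phi$ be a norm on $\mathbb R^p$. A configuration $X$ consists of points $X_1,\dots,X_n$, with distances $d_{ij}(X)=\phi(X_i-X_j)$ and loss
$$\sigma(X)=\sum_{i<j}w_{ij}(\delta_{ij}-d_{ij}(X))^2 .$$
Following De Leeuw (1977) we write
$$\rho(X)=\sum w_{ij}\delta_{ij}d_{ij}(X),\qquad \eta^2(X)=\sum w_{ij}d_{ij}^2(X),\qquad \eta_\delta^2=\sum w_{ij}\delta_{ij}^2 ,$$
and $\lambda(X)=\rho(X)/(\eta(X)\eta_\delta)$. We assume $\eta_\delta>0$, and put $\lambda(X)=0$ if $\eta(X)=0$. Let $\Lambda(\phi)$ be the supremum of $\lambda(X)$. Optimizing the scale of $X$ gives
$$\inf_X\sigma(X)=\eta_\delta^2\,(1-\Lambda^2(\phi)).$$
We call $\lambda^2(X)$ the *fit* of $X$. It is the proportion of the sum of squares that $X$ accounts for after rescaling.

The main examples are the power metrics $\ell_r$, which include the city-block metric ($r=1$), the Euclidean metric ($r=2$) and the dominance metric ($r=\infty$). Our question is how close an efficient algorithm can come to the best fit, and how the answer depends on the norm.

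## 2: PREVIOUS WORK

Kruskal (1964) already allowed power metrics in MDS. De Leeuw (1977) observed that, for any Minkowski metric, $\lambda$ is a ratio of two gauges, and he derived an iteration that increases this ratio. His theorem does not compare the limit with $\Lambda(\phi)$. Groenen, Mathar and Heiser (1995) developed majorization algorithms for power metrics. The difficulties with local optima in city-block scaling are discussed by Arabie (1991).

On the side of complexity, perfect fit is NP-hard to recognize in Euclidean space of fixed dimension if data may be missing (Saxe, 1979), and in city-block space of unrestricted dimension (Avis and Deza, 1991). This leaves open whether the fit can be approximated well. Demaine et al. (2021) and Bakshi et al. (2023) study approximation in the Euclidean case, with weights $\delta_{ij}^{-2}$. The latter authors ask for guarantees under general weights.

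The closest results concern other problems. Our Gaussian constant, in the Euclidean case, is that of the positive semidefinite Grothendieck problem (Briët, Oliveira and Vallentin, 2010; Briët, Regev and Saket, 2017). Kindler, Naor and Schechtman (2010) and Bhattiprolu, Lee and Naor (2021) relate the approximability of quadratic maximization to the geometry of a norm. Those problems admit general matrices, while MDS only sees differences of two points. Chawla et al. (2006) and Khot and Vishnoi (2015) derive hardness of sparsest cut, a linear problem over city-block metrics, from Unique Games. Raghavendra (2008) identifies the thresholds of constraint problems over fixed finite domains with integrality gaps, but does not evaluate them.

We prove two main theorems. Theorem 7.1 gives the exact threshold for every fixed norm. It is attained by solving the *Euclidean* problem and projecting the solution at random. Theorem 8.3 classifies the absolute norms when the dimensionality is free. There the hardness proof must exclude configurations whose dimension grows with $n$, so a multivariate central limit theorem is no longer enough.

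Several tools are borrowed. The use of influences to decode a game comes from Khot et al. (2007). Smoothing a nonlinear map in order to compare two kinds of increments is familiar from metric cotype (Mendel and Naor, 2008). The power transformation in section 8 is in the spirit of Matoušek (1997).

## 3: THE EUCLIDEAN RELAXATION

Let $b=b(\phi)$ be the least number such that $\phi^2\le Q\le b^2\phi^2$ for some quadratic form $Q$. This is the Banach–Mazur distance to Euclidean space. Define also
$$\gamma=\gamma(\phi)=\sup_Z\frac{E\phi(Z)}{(E\phi^2(Z))^{1/2}},\qquad \kappa=b/\gamma ,$$
where $Z$ ranges over the nonzero centered Gaussian vectors in $\mathbb R^p$. Gaussians on a line show that $2/\pi\le\gamma^2\le1$.

Let $\Lambda_E$ be the optimum for Euclidean distances in $n$ dimensions. This problem is convex in the matrix of inner products (cf. De Leeuw and Groenen, 1997): $\rho$ is concave and $\eta^2$ is linear. It can be solved to any fixed relative precision in polynomial time by semidefinite programming.

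**Theorem 3.1:** a) For all data, $\gamma\Lambda_E\le\Lambda(\phi)\le b\Lambda_E$.

b) For fixed $\phi$ and $\varepsilon>0$, a randomized polynomial time algorithm finds, with probability at least $2/3$, a configuration with $\lambda^2(X)\ge(\kappa^{-2}-\varepsilon)\Lambda^2(\phi)$.

*Proof:* Replacing $\phi$ by $Q^{1/2}$ does not decrease $\rho$, and multiplies $\eta$ by at most $b$. This gives the upper bound.

Now let $\eta_\delta=1$, and let $Y$ be a Euclidean configuration with $\eta(Y)=1$. Take independent copies $Z_1,\dots,Z_n$ of a Gaussian $Z$ with $E\phi^2(Z)=1$, and set $X_i=\sum_k y_{ik}Z_k$. Then $X_i-X_j$ is distributed as $d_{ij}(Y)Z$. Thus $E\eta^2(X)=1$ and $E\rho(X)=a$, where $a=\lambda(Y)E\phi(Z)$. From $\lambda^2\ge2a\rho-a^2\eta^2$ we obtain $E\lambda^2(X)\ge a^2$.

Nearly optimal $Y$ and $Z$ give the lower bound. Since $0\le\lambda^2(X)\le\Lambda^2(\phi)$, the best of $O(1/\varepsilon)$ trials gives b. To compare the trials, replace $\phi$ by a fixed polyhedral approximation. //

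For $\ell_r$ in $p$ dimensions it is classical that $b=p^{|1/r-1/2|}$. In the Euclidean case, concavity and symmetry show that the standard Gaussian attains $\gamma$. In the city-block case the inequality $E|Z_iZ_j|\ge E|Z_i|\,E|Z_j|$ gives
$$E\phi^2(Z)\ge(E\phi(Z))^2+(\tfrac\pi2-1)\sum_j(E|Z_j|)^2\ge\Bigl(1+\frac{\pi/2-1}{p}\Bigr)(E\phi(Z))^2 ,$$
with equality for the standard Gaussian. We find the following values of $\kappa^{-2}$.

| METRIC | $p=1$ | $p=2$ | $p=3$ | GENERAL $p$ |
|---|---|---|---|---|
| Euclidean | .637 | .785 | .849 | $\frac2p\,\Gamma^2(\frac{p+1}2)/\Gamma^2(\frac p2)$ |
| City-block | .637 | .389 | .280 | $1/(p+\frac\pi2-1)$ |

To show that these numbers are best possible we need a dual description of $b$. Write $|\cdot|$ for Euclidean length. A *step pair* of ratio $K\ge1$ and size $N\ge2$ consists of symmetric, finitely supported random vectors $\xi,\zeta$ in some $\mathbb R^m$, and a linear map $J:\mathbb R^m\to\mathbb R^p$, such that
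$$E\xi\xi'=E\zeta\zeta'=I,\qquad |\xi|,|\zeta|\le N,\qquad \phi(J\xi)=1,\qquad \phi(J\zeta)\le1/K .$$
The size may always be increased. Taking traces gives $m\le N^2$. From $x=E\langle\zeta,x\rangle\zeta$ we get $\phi(Jx)\le|x|$.

The next result is a form of the known contact point condition for $b$ (cf. Grundbacher and Kobos, 2026, theorem 2.1).

**Theorem 3.2:** Every norm on $\mathbb R^p$ has a step pair of ratio $b$.

*Proof:* Consider the compact convex hulls of $\{xx':\phi(x)=1\}$ and $\{xx':\phi(x)\le1/b\}$. The second contains zero. If they were disjoint, strict separation would give a quadratic form with $\phi^2\le Q\le tb^2\phi^2$ for some $t<1$, contrary to the definition of $b$.

Write a common point as $JJ'$, with $J$ of full column rank. Its two representations as a convex combination, with random signs attached, define random vectors in the range of $J$. Call them $J\xi$ and $J\zeta$. //

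## 4: PROBLEM REDUCTION: BINARY DATA

It is convenient to construct hard data with very unequal weights. The weights can be removed afterwards.

**Theorem 4.1:** Suppose the dissimilarities are zero or one, and the weights are integers whose total at each object is at most $w_+$. For every integer $t\ge w_+$ we can construct binary data on $nt$ objects whose optimum $\Lambda^*$ satisfies, for every norm,
$$\Lambda\le\Lambda^*\le\Lambda+2(w_+/t)^{1/2}.$$

*Proof:* Make $t$ copies of each object. Observe dissimilarity zero between all copies of the same object. Between the copies of $i$ and those of $j$, observe $\delta_{ij}$ on the edges of a $w_{ij}$-regular bipartite graph. The new sum of squares is $t\eta_\delta^2$. Placing all copies together gives the first inequality.

For an arbitrary configuration, let $\bar X_i$ be the centroid of the copies of $i$, and let $a_i$ be their root mean square distance to it. Convexity gives
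$$\eta^{*2}\ge t\eta^2(\bar X)+\tfrac12t^2\sum a_i^2 .$$
The triangle and Cauchy–Schwarz inequalities give
$$\rho^*\le t\rho(\bar X)+t\eta_\delta\Bigl(2w_+\sum a_i^2\Bigr)^{1/2}.$$
Divide by $t^{1/2}\eta_\delta\eta^*$. //

## 5: CONSTRUCTION OF THE DATA

A *unique game* is a bipartite graph on $U\cup V$ in which every edge $(u,v)$ carries a permutation $\pi$ of $\{1,\dots,R\}$. A labeling $\ell$ of the vertices satisfies the edge if $\ell(v)=\pi(\ell(u))$. The *value* is the largest fraction of edges that a labeling satisfies. We delete isolated vertices.

**Fact 5.1:** For every $\beta\in(0,\frac12)$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\beta$ from games of value at most $\beta$.

This was conjectured by Khot (2002), and it is theorem 1.1 of the preprint OpenAI (2026). Our reductions use only its statement.

The idea of the construction is as follows. A configuration that follows a good labeling sees one step at a time, so it can make the $\xi$-steps $K$ times as long as the $\zeta$-steps. If there is no good labeling, a configuration only sees sums of many small contributions. It then cannot exploit the difference between two steps with the same covariance.

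Fix a step pair of ratio $K$ and size $N$, and a number $W>0$. Put $s=N^{-10}$. Let $\Omega$ be the Euclidean ball of radius $N^4$ about the origin of $\mathbb R^m$. Let $\nu$ be the density proportional to $\exp\{-(1+N^8|z|^2)^{1/2}\}$. Comparison with $\exp(-N^4|z|)$ shows that its second moment is at most $e\,m(m+1)N^{-8}\le6N^{-4}$.

Draw a uniformly random edge $(u,v,\pi)$. Independently, for each label $k=1,\dots,R$, draw independent vectors $x_k,z_k,\xi_k,\zeta_k$. Here $x_k$ is uniform on $\Omega$, $z_k$ has density $\nu$, and the last two are copies of the steps.

Let $x_k^*$ be the position at time one of a particle that starts at $x_k$ with velocity $\xi_k$, and reverses its velocity whenever it meets the boundary of $\Omega$. On each chord this motion preserves a uniform position with an independent fair choice of direction. Thus *at every time, position and velocity have the distribution of* $(x_k,\xi_k)$. A reversal occurs with probability at most $1-(1-N^{-3})^m\le1/N$.

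From now on $x,x^*,z,\xi,\zeta$ denote these sequences of $R$ vectors. Put
$$y=x+z+s\zeta,\qquad \bar y=x+z-s\zeta .$$
Let $y^\circ$ be an independent copy of $y$, and define $\pi y$ by $(\pi y)_{\pi(k)}=y_k$.

Partition $\mathbb R^m$ into finitely many cells: small cubes of diameter less than one, filling a large cube that contains $\Omega$, and the remainder. An *object* is a vertex of the game together with a sequence of $R$ cells. We write $(u,x)$ for the object determined by $u$ and the cells of $x$. A configuration is thus a family of step functions $X_u$ and $X_v$.

The data have four sources. Each source distributes its total weight over the pairs of objects according to their probabilities, and weights on the same pair are added.

| SOURCE | PAIR | DISSIMILARITY | TOTAL WEIGHT |
|---|---|---|---|
| Long steps | $(u,x),(u,x^*)$ | 1 | $1$ |
| Short steps | $(v,y),(v,\bar y)$ | 0 | $WK^2/(4s^2)$ |
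| Links | $(u,x),(v,\pi y)$ | 0 | $N^2$ |
| Spread | $(v,y),(v,y^\circ)$ | 0 | $N^{-10}$ |

Let $w_0$ be the sum of the last column. We choose the partition, and a representative point for each cell, so that rounding $x_1$ or $y_1$ to its representative has mean square error at most $1/(N^2w_0)$. This choice does not depend on $\beta$ or $R$. We always choose $\beta$ last. The letter $c$ denotes constants that depend only on the indicated subscripts.

Three adjustments make the data binary.

First we delete the pairs whose ends coincide. This leaves $\rho$ and $\eta$ unchanged. It lowers $\eta_\delta^2=1$ by at most $1/N$, because a step without reversal has length $|\xi_1|\ge1$.

Next we round the weights. Apart from division by the number of edges, they are sums of numbers from a finite list that does not depend on the game once $R$ is fixed. Replace these numbers by rationals with relative error at most $1/N$, and clear denominators. The weights become polynomially bounded integers.

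Finally we apply theorem 4.1 with $t=\lceil N^2w_+\rceil$.

The whole construction takes polynomial time. The adjustments change $\Lambda$ by at most $c/N$, for every norm in every dimension. It is therefore enough to analyze the table, with $\eta_\delta=1$.

**Theorem 5.2:** If the game has value at least $1-\beta$, with $\beta\le N^{-12}$, then $\Lambda(\phi)\ge(1+W)^{-1/2}-c/N$.

*Proof:* For an optimal labeling put $X_u(x)=Jx_{\ell(u)}$ and $X_v(y)=Jy_{\ell(v)}$. Rounding the arguments changes $\rho$ and $\eta$ by at most $2/N$, so we compute without rounding.

A long step has length at most one, with equality if there is no reversal in position $\ell(u)$. Thus $\rho\ge1-1/N$, and the long steps contribute at most one to $\eta^2$. The short steps contribute at most $W$. Links on satisfied edges contribute at most $N^2E|z_1+s\zeta_1|^2\le cN^{-2}$. The other links and the spread contribute at most $c(\beta N^2+N^{-10})N^8\le cN^{-2}$. //

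## 6: PROBLEM MANIPULATION: SMOOTHING

In this section the game has value at most $\beta$. The configuration $X$ has any dimension, and distances are measured in any norm $\psi$. For a random vector $Y$ write $\|Y\|=(E\psi^2(Y))^{1/2}$. Define
$$\Delta=X_u(x^*)-X_u(x),\qquad D=E\psi(\Delta),$$
$$S=\|X_v(y)-X_v(\bar y)\|/(2s),\qquad L=\|X_u(x)-X_v(\pi y)\|,\qquad B=\|X_v(y)\| .$$

Suppose $\eta(X)=1$, so that $\lambda(X)=D$. Subtract from each $X_u$ its mean over $x$, and from each $X_v$ its mean over $y$. This preserves $\Delta$ and $S$, and at most doubles $L$. By Jensen's inequality the new $B$ is at most $\|X_v(y)-X_v(y^\circ)\|$. To bound $\Lambda$ it therefore suffices to bound $D$ under the conditions
$$\|\Delta\|^2+WK^2S^2\le1,\qquad L\le2/N,\qquad B\le N^5. \tag{1}$$
The three theorems of this section do not assume (1).

We average first over the edges at $u$, and then over $z$ and $\zeta$:
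$$f_u(y)=E\{X_v(\pi y)\mid u,y\},\qquad g_u(x)=E\{f_u(y)\mid u,x\}.$$
The function $g_u$ is smooth. Let the matrix $G_k=G_k(u,x)$ be its derivative with respect to $x_k$. Write $G_k^j\in\mathbb R^m$ for the row belonging to coordinate $j$. Put $G\cdot\xi=\sum_kG_k\xi_k$, and let $M$ be the vector with coordinates $M^j=\max_k|G_k^j|$.

We use two standard inequalities, from Rosenthal (1970) and Wolff (2007). Subscripts on $\|\cdot\|$ denote scalar $L_q$ norms.

**Fact 6.1:** a) For $2\le q<\infty$ and independent, bounded, centered real variables $Y_k$,
$$\Bigl\|\sum Y_k\Bigr\|_q\le c_q\Bigl\{\Bigl(\sum EY_k^2\Bigr)^{1/2}+\max_k\|Y_k\|_\infty\Bigr\}.$$

b) Let $\mu$ be a distribution on a finite set, and let $0<\theta<1$. Let $T$ be the averaging operator on $L_2(\mu^R)$ that independently retains each argument with probability $\theta$, and otherwise resamples it. There is a $q>2$, independent of $R$, such that $\|Tf\|_q\le\|f\|_2$ for all $f$.

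Our first result says that no single label contributes much to the derivative.

**Theorem 6.2:** a) For every one-dimensional configuration, $M\le N^4E\{|X_v(\pi y)|\mid u,x\}$.

b) There is a set $U_1\subset U$, depending only on the game and $\beta$, with $\Pr(u\notin U_1)\le\beta^{1/2}$, such that every one-dimensional configuration satisfies
$$E\,1_{U_1}M^2\le\tau^2E\,X_v(y)^2 .$$
Here $\tau$ does not depend on $R$ or on the game, and $\tau\to0$ as $\beta\to0$ with the other parameters fixed.

*Proof:* The gradient of $\log\nu$ has length at most $N^4$. The same bound holds for every mixture of translates of $\nu$. Differentiation under the integral gives a.

Let $P(x_1,A)$ be the conditional probability that $y_1$ lies in cell $A$, and let $\mu(A)$ be its mean. Then $|\nabla P|\le N^4P$, and hence $P\ge\exp(-2N^8)\mu$ on $\Omega$. Define $\theta$ by $1-\theta^2=\frac12\exp(-2N^8)$. We can write
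$$P=\theta^2P_0+(1-\theta^2)\mu ,$$
where $P_0$ is a Markov kernel with mean $\mu$ and $|\nabla P_0|\le2N^4P_0$. Thus $g_u=P_0^{\otimes R}T^2f_u$.

Let $E_k$ average out argument $k$, and put $I_k(f)=\|T(f-E_kf)\|_2$. In the analysis of variance decomposition of $f$, the operator $T$ multiplies a term involving $i$ arguments by $\theta^i$. Since $i\theta^{2i}\le(1-\theta^2)^{-1}$,
$$\sum_kI_k^2(f)\le\|f\|_2^2/(1-\theta^2). \tag{2}$$
Subtracting $E_kf_u$ from $f_u$ does not change $G_k$, so
$$|G_k|\le2N^4P_0^{\otimes R}\,|T^2(f_u-E_kf_u)| .$$
Jensen's inequality and fact 6.1b give $(E_x|G_k|^q)^{1/q}\le2N^4I_k(f_u)$. Consequently
$$E_xM^2\le\Bigl(\sum_kE_x|G_k|^q\Bigr)^{2/q}\le4N^8\Bigl(\max_kI_k^2(f_u)\Bigr)^{1-2/q}\Bigl(\sum_kI_k^2(f_u)\Bigr)^{2/q}. \tag{3}$$

We now choose $U_1$. Given $v$, draw a second edge $(u',v,\pi')$ independently of the first. For a labeling $\ell$ of $U$, let $\mathcal A$ be the event $\pi(\ell(u))=\pi'(\ell(u'))$. Its probability is at most $E\max_k\Pr\{\pi(\ell(u))=k\mid v\}$, which is at most $\beta$.

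Call $C\subset U$ *dense* if some labeling has
$$\Pr(\mathcal A,\ u\in C,\ u'\in C)\ge\beta^{1/2}\Pr(u\in C).$$
The empty set is dense, disjoint unions of dense sets are dense, and every dense set has probability at most $\beta^{1/2}$. Let $U_1$ be the complement of a maximal dense set. It has no nonempty dense subset.

Let $h\ge0$ vanish outside $U_1$. Integration over the level sets of $h^2$ gives, for any labeling, $E\,1_{\mathcal A}\min\{h^2(u),h^2(u')\}\le\beta^{1/2}Eh^2$. By Cauchy–Schwarz,
$$E\,1_{\mathcal A}h(u)h(u')\le\sqrt2\,\beta^{1/4}Eh^2 . \tag{4}$$

Take $h(u)=1_{U_1}\max_kI_k(f_u)$, and let $\ell(u)$ attain the maximum. Convexity gives $I_k(f_u)\le E\{I_{\pi(k)}(X_v)\mid u\}$. Conditioning on $v$ and using Cauchy–Schwarz again,
$$Eh^2\le E\,h(u)I_{\pi(\ell(u))}(X_v)\le\Bigl(E\sum_kI_k^2(X_v)\Bigr)^{1/2}\bigl(E\,1_{\mathcal A}h(u)h(u')\bigr)^{1/2}.$$
By (2) and (4) we have $Eh^2\le\sqrt2\,\beta^{1/4}(1-\theta^2)^{-1}EX_v(y)^2$. Now average (3) over $U_1$, using Hölder's inequality, (2), and $E\|f_u\|_2^2\le EX_v(y)^2$. This gives b, with $\tau^2$ a fixed multiple of $\beta^{(1-2/q)/4}$. //

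Put $D_1=E\,1_{U_1}\psi(\Delta)$. Under (1), Cauchy–Schwarz gives
$$D\le D_1+\beta^{1/4}. \tag{5}$$
The long steps are controlled by the derivative.

**Theorem 6.3:** $D_1\le E\,1_{U_1}\psi(G\cdot\xi)+2L$.

*Proof:* By Jensen's inequality $E\psi(X_u(x)-g_u(x))\le L$, and the same holds at $x^*$. Write $g_u(x^*)-g_u(x)$ as the integral of its time derivative along the motion of the particles. Given $u$, this derivative has the distribution of $G\cdot\xi$ at each time. //

The derivative, in turn, is controlled by the short steps. It is essential that the constants do not depend on $R$.

**Theorem 6.4:** Consider a one-dimensional configuration, fix $u$ and $x$, and let $a$ be any real number. Write $f=f_u$, $|G|^2=\sum|G_k|^2$, and $H=(f(y)-f(\bar y))/(2s)$. Norms are taken over $z$ and $\zeta$.

a) $\|E(H\mid\zeta)-G\cdot\zeta\|_2\le c\|f(y)-a\|_2$.

b) If $2\le q<\infty$ and $1/q+1/q'=1$, then
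$$|G|\le NM+c_q\{\|H\|_{q'}+\|f(y)-a\|_{q'}\}.$$

*Proof:* We may take $a=0$. The vectors $h_k=z_k+s\zeta_k$ are independent, with density $\bar\nu(h)=E\nu(h-s\zeta_1)$. Define
$$\omega(h,\zeta_1)=\frac{\nu(h-s\zeta_1)}{\bar\nu(h)}-1,\qquad \chi(h)=-\frac{\nabla\bar\nu(h)}{\bar\nu(h)} .$$
The gradient and Hessian of $\log\nu$ have norms at most $N^4$ and $N^8$, and $|s\zeta_1|\le N^{-9}$. Taylor's formula gives, with absolute constants and uniformly in $h$,
$$\nu(h-s\zeta_1)=\nu(h)-s\langle\nabla\nu(h),\zeta_1\rangle+O(s)\nu(h),$$
$$\bar\nu(h)=(1+O(s))\nu(h),\qquad \nabla\bar\nu(h)=\nabla\nu(h)+O(1/N)\nu(h).$$
Also $\bar\nu\ge\exp(-N^{-5})\nu$. It follows that
$$|\omega|\le cs^{1/2},\qquad \omega=s\langle\chi(h),\zeta_1\rangle+e(h,\zeta_1),\qquad |e|\le cs .$$
Both $\omega$ and $e$ have mean zero in either argument when the other is fixed.

Put $F(\zeta)=E(f(y)\mid\zeta)$. With $E_h$ denoting integration against the product of the densities $\bar\nu$,
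$$F(\zeta)=E_h\,f(x+h)\prod_k(1+\omega(h_k,\zeta_k)),\qquad G_k=E_h\,f(x+h)\chi(h_k).$$
Moreover $E(H\mid\zeta)=(F(\zeta)-F(-\zeta))/(2s)$.

Decompose $f(x+h)$ and $F(\zeta)$ as in the analysis of variance, into orthogonal components $f_C$ and $F_C$ indexed by sets $C$ of labels. The conditional expectation is a tensor product. Each factor fixes constants, and maps centered functions to centered functions with norm at most $\min(1,cs^{1/2})$. It therefore maps $f_C$ to $F_C$, and the components of $F$ with at least two labels have total norm at most $cs\|f(y)\|_2$. The main effects are
$$F_{\{k\}}=s\langle G_k,\zeta_k\rangle+E_h\,f_{\{k\}}(h_k)e(h_k,\zeta_k).$$
The last terms are orthogonal for different $k$, with norms at most $cs\|f_{\{k\}}\|_2$. Hence $\|F-EF-sG\cdot\zeta\|_2\le cs\|f(y)\|_2$, which implies a.

For b, the symmetry of $\zeta$ and the formula for the main effects give
$$E\{H\,(G\cdot\zeta)\}=s^{-1}E\{F\,(G\cdot\zeta)\}=|G|^2+E_h\,f(x+h)\sum_kY_k ,$$
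where $Y_k=s^{-1}E_{\zeta_k}e(h_k,\zeta_k)\langle G_k,\zeta_k\rangle$. The $Y_k$ are independent and centered, and $|Y_k|\le c|G_k|$. Hölder's inequality and fact 6.1a yield
$$|G|^2\le c_q\|H\|_{q'}(|G|+NM)+c_q\|f(y)\|_{q'}|G| .$$
If $|G|\le NM$ there is nothing to prove. Otherwise divide by $|G|$. //

## 7: FIXED DIMENSIONALITY

**Theorem 7.1:** Let $\phi$ be any norm on $\mathbb R^p$, and let $\kappa=b(\phi)/\gamma(\phi)$. Fact 5.1 implies the following, even for binary data.

a) For every $W>0$ and all sufficiently small $\varepsilon>0$ it is NP-hard to distinguish
$$\Lambda^2(\phi)\ge\frac1{1+W}-\varepsilon\qquad\text{from}\qquad\Lambda^2(\phi)\le\frac1{1+\kappa^2W}+\varepsilon .$$

b) For every $\varepsilon>0$ it is NP-hard to find a configuration with $\lambda^2(X)\ge(\kappa^{-2}+\varepsilon)\Lambda^2(\phi)$.

*Proof:* Use a step pair of ratio $K=b$ and large size $N$, and take $\psi=\phi$ in section 6. We claim that there is a number $A$, independent of $R$, such that all sequences of $p\times m$ matrices $G_k$ satisfy
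$$E\phi(G\cdot\xi)\le(\gamma+1/N)\,(E\phi^2(G\cdot\zeta))^{1/2}+A\max_k|G_k| . \tag{6}$$

If not, take counterexamples with $A\to\infty$ and $\sum|G_k|^2=1$. The left side is bounded, so $\max|G_k|\to0$. The two sums $G\cdot\xi$ and $G\cdot\zeta$ have the same covariance matrix, of trace one, and it converges along a subsequence. By Lindeberg's theorem both sums converge in distribution to the same nonzero Gaussian. Their fourth moments are bounded, so the moments in (6) converge too. This contradicts the definition of $\gamma$.

Apply theorem 6.4a to each coordinate, with $a$ the corresponding coordinate of $X_u(x)$. By Jensen's inequality and the equivalence of norms on $\mathbb R^p$,
$$\|G\cdot\zeta\|\le S+c_\phi L .$$
Theorem 6.2b, applied to each coordinate, gives $E\,1_{U_1}\max_k|G_k|\le c_\phi\tau B$. Now assume (1). From (5), (6) and theorem 6.3,
$$D\le(\gamma+1/N)(S+c_\phi L)+2L+c_\phi A\tau N^5+\beta^{1/4}.$$

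Choose $\beta\le N^{-12}$ so small that the last two terms total at most $1/N$. Then $D\le\gamma S+c_{\phi,W}/N$. Together with $D^2+Wb^2S^2\le1$, this implies
$$D\le(1+\kappa^2W)^{-1/2}+c_{\phi,W}/N .$$
This bounds $\Lambda(\phi)$ for games of value at most $\beta$. Theorem 5.2 covers games of value at least $1-\beta$. A large $N$ gives a. The gap is nonempty because $\gamma<1$: the supremum is attained, and the norm of a nonzero centered Gaussian is not constant.

Part b follows because $(1+W)/(1+\kappa^2W)\to\kappa^{-2}$ as $W\to\infty$. //

Thus theorem 3.1b is optimal for every norm, unless NP has randomized polynomial time algorithms. In particular the numbers in the table of section 3 are exact thresholds. Additional dimensions drive the Euclidean threshold to one, and the city-block threshold to zero.

De Leeuw's iteration never decreases $\lambda$. If it is started from the configuration of theorem 3.1b, it therefore has the best possible guarantee. No polynomial number of restarts or additional search steps can improve that guarantee in the worst case.

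## 8: UNRESTRICTED DIMENSIONALITY

Euclidean scaling becomes a convex problem when the dimensionality is free. We now ask which other metrics become tractable.

Let $\phi$ be a norm on the real sequences with finitely many nonzero terms. We suppose that it is *absolute*: it does not depend on the signs of the coordinates. It is then monotone in their absolute values. Write $\phi_p$ for its restriction to the first $p$ coordinates, and put $\Lambda_\infty=\sup_p\Lambda(\phi_p)$.

We say that $\phi$ *contains* $\ell_r$ if for all $m$ and $\varepsilon>0$ there are vectors $a_1,\dots,a_m$ with disjoint supports such that $\phi(\sum t_ia_i)$ is always within a factor $1+\varepsilon$ of the $\ell_r$ norm of $t$.

For a random vector $Y$, let $[Y]_r$ be the vector with coordinates $\|Y^j\|_r$. The norm is *$r$-convex* if $\phi([Y]_r)\le C(E\phi^r(Y))^{1/r}$, and *$q$-concave* if $(E\phi^q(Y))^{1/q}\le C\phi([Y]_q)$. The constant $C$ must not depend on $Y$ or on the dimension.

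**Fact 8.1:** a) An absolute norm that does not contain $\ell_\infty$ is $q$-concave for some $q<\infty$. One that does not contain $\ell_1$ is $r$-convex for some $r>1$.

b) If both conclusions of a hold, then for some $q>2$ there is an equivalent absolute norm that is $q'$-convex and $q$-concave with constants one.

c) In any finite dimension, a norm as in b is a complex interpolation norm, with parameter $2/q$, between an absolute norm and the Euclidean norm. Consequently, let a linear operator between $L_2$ spaces of vector valued functions have norm at most $A_0$ for every absolute norm, and at most $A_1$ for the Euclidean norm. Then for the norm in b it has norm at most $2A_0^{1-2/q}A_1^{2/q}$.

For a and b see Lindenstrauss and Tzafriri (1979, 1.f.12, 1.f.7, 1.d.5 and 1.d.8). The first statement of c is due to Pisier (1979). The second follows by interpolation of vector valued $L_2$ spaces (Bergh and Löfström, 1976, theorem 5.1.2), with the factor two allowing for complexification.

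The next theorem replaces the central limit argument of section 7.

**Theorem 8.2:** Let $\psi$ be an absolute norm that is $r$-convex for some $r>1$ and $q$-concave for some $q<\infty$. There is a $\vartheta>0$, depending only on $\psi$, such that in the setting of section 6 every configuration, in every dimension, satisfies
$$D_1\le c_\psi(S+L+N^5\tau^\vartheta B).$$

*Proof:* We may replace $\psi$ by the norm of fact 8.1b. Fix $u$ and $x$, and let $\Gamma$ be the vector with coordinates $(\sum_k|G_k^j|^2)^{1/2}$. Concavity and fact 6.1a give
$$E_\xi\psi(G\cdot\xi)\le\psi([G\cdot\xi]_q)\le c_q\psi(\Gamma+NM).$$
Theorem 6.4b gives the coordinatewise inequality
$$\Gamma\le NM+c_q\bigl([H]_{q'}+[f_u(y)-X_u(x)]_{q'}\bigr).$$
Apply $\psi$, use $q'$-convexity and $q'\le2$, and average over $u\in U_1$ and $x$. With Jensen's inequality and theorem 6.3 we obtain
$$D_1\le c_q(S+L+N\|1_{U_1}M\|).$$

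It remains to bound the last term. For each $u,x,j$ choose, measurably, a label $k$ and a unit vector $e$ with $M^j=\langle G_k^j,e\rangle$. Keep these choices fixed. The map from families $(X_v)$ to the functions with coordinates $1_{U_1}\langle G_k^j,e\rangle$ is then linear.

By theorem 6.2a, monotonicity and Jensen's inequality, this map has norm at most $N^4$ for every absolute norm. By theorem 6.2b, summed over the coordinates, it has norm at most $\tau$ for the Euclidean norm. Fact 8.1c gives $\|1_{U_1}M\|\le2N^4\tau^{2/q}B$. //

**Theorem 8.3:** Every absolute norm $\phi$ falls under exactly one of the following cases.

a) The distances $b(\phi_p)$ are bounded. Then $\Lambda_\infty$ can be approximated within a constant factor in polynomial time.

b) The norm contains $\ell_\infty$. Then $\Lambda_\infty^2$ can be computed in polynomial time.

c) Neither condition holds. Then, by fact 5.1, for every $\varepsilon\in(0,\frac12)$ there is a $p$ such that it is NP-hard to distinguish binary data with
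$$\Lambda^2(\phi_p)\ge1-\varepsilon\qquad\text{from binary data with}\qquad\Lambda_\infty^2\le\varepsilon .$$

*Proof:* The first two conditions exclude each other, since the dominance metric in $m$ dimensions has $b=m^{1/2}$. Part a follows from theorem 3.1a and $\gamma^2\ge2/\pi$.

For b, the rows of any $n\times n$ pseudometric matrix reproduce that matrix in the dominance metric. The infimum of $\sigma$ is thus the minimum of $\sum w_{ij}(\delta_{ij}-d_{ij})^2$ over nonnegative $d_{ij}$ satisfying the triangle inequalities. This is a convex quadratic program.

In case c the norm is $q$-concave for some finite $q$. We shall use step pairs with arbitrarily large $K$, with $N\ge K$ and $W=1/K$. For games of value at least $1-\beta$, theorem 5.2 gives $\Lambda(\phi_p)\ge1-c/K$, where $p$ depends only on the step pair. For games of value at most $\beta$, condition (1) gives $S\le K^{-1/2}$. We must show that $D$ is then small, whatever the dimension.

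Suppose first that $\phi$ does not contain $\ell_1$. Theorem 3.2 supplies step pairs with $K=b(\phi_p)\to\infty$, and theorem 8.2 applies to $\phi$ itself. Together with (5), it gives $D\le c_\phi K^{-1/2}$ once $\beta$ is small enough.

Suppose now that $\phi$ contains $\ell_1$. Let $N$ be a large integer and $m=N^2$. Choose nonzero vectors $a_1,\dots,a_m$ with disjoint supports, normalized so that $\phi(\sum a_i)=1$, with $\phi(a_i)\le2/m$. Let $J$ map the $i$-th unit vector to $a_i$. Take the first step uniform on $\{-1,1\}^m$, and the second uniform on the unit vectors multiplied by $\pm N$. This is a step pair of size $N$ and ratio $K=N/2$.

Put $\alpha=0.99$. Let $\psi(x)$ be the $\alpha$-th power of the $\phi$-norm of the vector with coordinates $|x^j|^{1/\alpha}$. This is the standard convexification of $\phi$. It is an absolute norm that is $1/\alpha$-convex and $q/\alpha$-concave.

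Let $\tilde x$ have coordinates $\operatorname{sign}(x^j)|x^j|^\alpha$. For real numbers $a$ and $a'$,
$$|\tilde a-\tilde a'|\le2|a-a'|^\alpha,\qquad |a-a'|\le2|\tilde a-\tilde a'|\,(|a|+|a'|)^{1-\alpha}.$$
For nonnegative vectors, with coordinatewise operations, we also have Hölder's inequality $\phi(x^\alpha y^{1-\alpha})\le\phi(x)^\alpha\phi(y)^{1-\alpha}$. It follows that, for all vectors $x$ and $y$,
$$\psi(\tilde x)=\phi(x)^\alpha,\qquad\psi(\tilde x-\tilde y)\le2\phi(x-y)^\alpha, \tag{7}$$
$$\phi(x-y)\le2\psi(\tilde x-\tilde y)\,(\phi(x)+\phi(y))^{1-\alpha}. \tag{8}$$

Let $X$ satisfy (1) for $\phi$. Transform all its points in this way, and measure the new configuration with $\psi$. By (7) and Jensen's inequality,
$$\tilde S\le2s^{\alpha-1}S^\alpha\le cN^{-0.395},\qquad\tilde L\le cN^{-0.99},\qquad\tilde B\le N^5 .$$
For small $\beta$, theorem 8.2 gives $\tilde D_1\le c_\phi N^{-0.395}$.

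The variable $Z=\phi(X_u(x))+\phi(X_u(x^*))$ satisfies $\|Z\|_2\le2(B+L)\le4N^5$. Use (8) where $Z\le N^{11}$, and use $\phi(\Delta)\le Z^2N^{-11}$ elsewhere. We obtain
$$D_1\le2N^{0.11}\tilde D_1+16/N\le c_\phi N^{-1/4}.$$
By (5), $D$ is again as small as we wish. //

For the power metrics the classification is simple. With unrestricted dimensionality the problem is a semidefinite program for $r=2$, and a convex quadratic program for $r=\infty$. Every other $r\ge1$ falls under c, because disjoint unit vectors in $\ell_r$ span $\ell_r$ and $b(\phi_p)$ is unbounded. Suppose, for example, that a city-block configuration of a certain fixed dimension is known to account for 99 percent of the sum of squares. It is still NP-hard to find a city-block configuration, of any dimension, that accounts for one percent.

These are worst case results. The hard instances have missing observations, their dissimilarities need not extend to a metric, and their best fit is only required to be nearly perfect. We make no hardness claim for complete data with equal weights. Nor do we cover nonsymmetric gauges or, when the dimensionality is unrestricted, norms that are not absolute.
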